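# Optimal Logarithmic Regret for Online Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear control, a learner steers a known linear system through adversarial disturbances while paying adversarial costs. For strongly convex costs the regret is known to be polylogarithmic in the horizon $T$. However, the correct power of the logarithm has remained open: even for a fixed quadratic cost, the best bound we know of is $O(\log^3T)$. In this work we determine it. With a $d_x$-dimensional state, the minimax regret for large $T$ is $\Theta(d_x\log T)$ against linear state feedback. It is $\Theta(d_x\log^2T)$ against disturbance-action controllers, so the standard convex relaxation necessarily loses a logarithm. We also prove a general aggregation theorem for systems with unbounded memory. The regret against $N$ arbitrary policies is $O(H^2\log N)$ at every horizon, where $H$ is the 2-effective memory capacity of the system, and this is tight in the worst case.

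## 1 Introduction

Controllers often face disturbances and objectives that follow no statistical model. Online control (Agarwal et al., 2019a) treats both as adversarial. In each round the learner observes the state of a linear system, applies an input, and then sees a convex cost. Its regret is its total cost minus the cost that the best controller in some class would have paid on its own trajectory.

For general convex costs the regret is of order $\sqrt T$. However, the costs used in control are usually strongly convex, and for these the optimal rate has been unknown. Agarwal et al. (2019b) obtained $O(\log^7T)$ under stochastic disturbances. Foster and Simchowitz (2020) obtained $O(\log^3T)$ for adversarial disturbances and a fixed quadratic cost. Simchowitz (2020) obtained polylogarithmic regret with both costs and disturbances adversarial. The lower bound inherited from online regression is only $\Omega(\log T)$.

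The extra logarithms come from two approximations. The memory of the system is cut off after about $\log T$ rounds, and the nonconvex class of linear controllers is replaced by a convex class whose dimension grows like $\log T$. It has been unclear whether either loss is necessary.

**Contributions.** We show that both losses can be avoided. The regret against linear state feedback is $O(d_x\log T)$ plus a term independent of $T$, and there is a matching lower bound (Theorem 4.1). Against the convex class the rate is $\Theta(d_x\log^2T)$, and an efficient algorithm attains it (Theorem 4.2). The upper bounds allow adversarial strongly convex costs, while the lower bounds hold for one fixed quadratic cost. We also find the price of memory for fast rates in general. The regret against $N$ arbitrary experts is $O(H^2\log N)$ (Theorem 3.1), and the dependence on both $H$ and $N$ is optimal (Theorem 3.2).

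**Related work.** Our starting point is Kumar, Dean and Kleinberg (2023). They replace truncation by a sum over the whole history, introduce the $p$-effective memory capacity, and prove $\sqrt T$ bounds for Lipschitz losses. They also suggest that other variants of control could benefit from this view. We borrow their capacity, their use of weights that grow at half the decay rate, and their lower bound based on blocks of random signs. Lin et al. (2023) also remove a truncation logarithm from a $\sqrt T$ bound. Xu (2026) competes with general policies by counterfactual tracking, to our knowledge also at rate $\sqrt T$.

Without memory, $O(\log N)$ regret for curved losses goes back to Vovk (1990). Our weight updates extend Prod (Cesa-Bianchi et al., 2007) in the form used by Gaillard et al. (2014). Our fixed points follow defensive forecasting (Vovk et al., 2005), and maximizing a potential over possible futures follows the relaxation method of Rakhlin et al. (2012). The view of control as regression on labels that depend on the future comes from Foster and Simchowitz (2020). Our efficient algorithm is a variant of Semi-ONS (Simchowitz, 2020), which builds on the online Newton step (Hazan et al., 2007).

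## 2 Framework

Once the disturbances are fixed, the trajectory of a linear system is an affine function of its inputs. A learner that knows the dynamics can also simulate any causal controller and read off the input it would apply. We therefore treat controllers as experts that propose inputs. This requires no convex parameterization of the controllers.

**Notation.** We use the Euclidean norm for vectors, the operator norm for matrices, and $\|\cdot\|_F$ for the Frobenius norm. Sequences of vectors are indexed by $1,\dots,T$ and are zero elsewhere. For such sequences, $\langle g,h\rangle=\sum_t\langle g_t,h_t\rangle$ and $\|h\|^2=\langle h,h\rangle$. A *kernel* $G=(G_k)_{k\ge0}$ is a sequence of matrices, and it acts by $(Gv)_t=\sum_{k\ge0}G_kv_{t-k}$.

### 2.1 Setup

Fix a kernel $G$ and a compact convex set $\mathcal V\subset\mathbb R^d$. In round $t$, each expert $i\in[N]$ proposes $v_t^i\in\mathcal V$. The learner then chooses $v_t\in\mathcal V$ and suffers the loss $f_t((Gv)_t)$.

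**Definition 2.1 (Policy Regret).** Let $F(v)=\sum_tf_t((Gv)_t)$. The regret against expert $i$ is $R_T(i)=F(v)-F(v^i)$.

### 2.2 Assumptions

- **A1.** The learner knows $G$, $T$ and the constants below. After round $t$ it observes a subgradient of $f_t$ at $(Gv)_t$.
- **A2.** Each $f_t$ is convex. Its subgradients have norm at most $L$ at all points reachable with inputs in $\mathcal V$.
- **A3.** The function $F$ is $\alpha$-strongly convex on $\mathcal V^T$.
- **A4.** We have $\|G_k\|\le a_k$ for a nonincreasing sequence $(a_k)$, called the *envelope*.

We write the observed subgradient as $Lg_t$, so that $\|g_t\|\le1$.

**Definition 2.2 (Memory Capacity).** The memory capacity is $H=\big(\sum_{k\ge0}(k+1)^2a_k^2\big)^{1/2}$.

Up to a shift of the index, this is the 2-effective memory capacity of Kumar et al. (2023), applied to the envelope. Only lags below $T$ affect the game, so we may always set $a_k=0$ for $k\ge T$.

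**Lemma 2.3.** *The diameter of $\mathcal V$ is at most $2La_0/\alpha$, and*
$$R_T(i)\le L\langle g,G(v-v^i)\rangle-\tfrac\alpha2\|v-v^i\|^2 .$$

### 2.3 Special Cases

**Geometric memory.** We call $G$ *$(a,\rho)$-geometric* if $\|G_k\|\le a\rho^k$ with $\rho\in(0,1)$. For this envelope $H^2=\Theta(a^2(1-\rho)^{-3})$. Every stabilized finite-dimensional linear system has this form.

**Polynomial memory.** If $a_k=\Theta((k+1)^{-q})$, then $H$ stays bounded as $T$ grows exactly when $q>3/2$.

## 3 Regret Analysis

By Lemma 2.3, it suffices to bound $\langle g,G(v-v^i)\rangle$ by a constant plus a small multiple of $\|v-v^i\|^2$. The difficulty is that the effect of an input depends on all later gradients. We give two algorithms, each starting from a prior $\pi$ on the experts. Algorithm 1 handles every envelope. Algorithm 2 is explicit and handles geometric memory. The proofs are in Appendices B and C.

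For a sequence $\delta$, define its maximal function by $\delta^*_r=\max_{n\ge1}\frac1n\sum_{k=0}^{n-1}\|\delta_{r-k}\|$. Set $\eta=\alpha/(1530LH^2)$ and $\lambda=3\eta H$, and let
$$\psi(\delta,g)=\eta\langle g,G\delta\rangle-\lambda^2\sum_{r=1}^T(\delta_r^*)^2\|g_r\|^2-\lambda^2\|\delta\|^2 .$$
A *forecast* in round $t$ is a sequence $\hat g$ of $T$ vectors in the unit ball that agrees with $g$ before round $t$.

**Algorithm 1.** For each expert, initialize a weight $p^i=\pi_i$ and a sequence $\delta^i=0$. In round $t$:

1. Let $\delta^i[v]$ denote $\delta^i$ with its $t$-th entry set to $v-v_t^i$. Find $v_t\in\mathcal V$ and a forecast $\hat g$ such that
$$\hat g\in\operatorname*{arg\,max}_{\text{forecasts }g'}\ \sum_ip^ie^{\psi(\delta^i[v_t],g')},\qquad v_t=\frac{\sum_ip^ie^{\psi(\delta^i,\hat g)}v_t^i}{\sum_ip^ie^{\psi(\delta^i,\hat g)}} .$$
2. Play $v_t$, observe $g_t$, and set $\delta^i\leftarrow\delta^i[v_t]$ for all $i$.
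3. For each $i$ with $\lambda\|\delta^i\|\ge1/20$, multiply $p^i$ by $e^{\chi}$ and then reset $\delta^i$ to zero, where
$$\chi=\eta\sum_{r\le t}\langle g_r,(G\delta^i)_r\rangle-2\lambda\|\delta^i\|-5\lambda^2\|\delta^i\|^2 .$$

**Theorem 3.1.** *Under A1–A4, Algorithm 1 is well defined, and for every expert $i$,*
$$R_T(i)\le\frac{1530\,L^2H^2}{\alpha}\log\frac1{\pi_i}.$$

The proof shows that $\sum_ip^ie^{\psi}$ stays at most one for every possible future. The middle term of $\psi$ makes this potential concave in the future gradients, which is why the fixed point exists. The Hardy–Littlewood inequality shows that this term costs only $O(\lambda^2\|\delta\|^2)$. Concavity requires $\delta^i$ to be small, and the resets ensure this. The next result shows that the bound is tight.

**Theorem 3.2.** *Let $L,\alpha>0$, let $(a_k)$ be a nonzero envelope with $a_0\ge\sum_{k\ge1}a_k$, and let $2mn\le T$. There are a kernel with this envelope and $N=2^n$ experts such that every algorithm, on some losses satisfying A2 and A3, has*
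$$\max_i\mathbb E\,R_T(i)\ge\frac{L^2}{32\alpha}\,\log_2N\sum_{k<m}(k+1)^2a_k^2 .$$

The condition on $a_0$ is a normalization: raising $a_0$ to meet it at most doubles $H^2$. For polynomial memory the two theorems give a phase transition. The minimax regret against two experts is $\Theta(1)$ for $q>3/2$, $\Theta(\log T)$ for $q=3/2$, and $\Theta(T^{3-2q})$ for $1<q<3/2$.

**Specialization to geometric memory.** Here no fixed point is needed. Let $\gamma=1-\sqrt\rho$ and $\eta=\alpha\gamma^3/(4La^2)$.

**Algorithm 2.** Start with $p_1=\pi$. In round $t$, play $v_t=\sum_ip_t^iv_t^i$, observe $g_t$, and set
$$p_{t+1}^i=p_t^i+\eta\Big\langle g_t,\ \sum_{k<t}G_k\,p_{t-k}^i\,(v_{t-k}-v_{t-k}^i)\Big\rangle .$$

**Theorem 3.3.** *Under A1–A3, if $G$ is $(a,\rho)$-geometric, then Algorithm 2 satisfies $R_T(i)\le\frac{4L^2a^2}{\alpha\gamma^3}\log\frac1{\pi_i}$.*

Each expert places a bet proportional to its current weight, and the bet pays out over all later rounds. The bets placed in any one round sum to zero, so the total weight is conserved.

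**Comparison of upper bound with prior work.** The usual analysis of losses with memory bounds the movement of the iterates (Anava et al., 2015). Even without truncation, this gives the constant $(\sum_ka_k)(\sum_k(k+1)a_k)$, as in Lemma D.1 below. That constant is always at least $H^2$, and for $3/2<q\le2$ it diverges while $H$ stays bounded. The proof of Theorem 3.1 uses no movement bound.

## 4 Applications

We now return to control. The proofs are in Appendices D and E.

### 4.1 Linear State Feedback

**Background.** The state $x_t\in\mathbb R^{d_x}$ and input $u_t\in\mathbb R^{d_u}$ satisfy
$$x_1=0,\qquad x_{t+1}=Ax_t+Bu_t+w_t,\qquad\|w_t\|\le1,$$
where $A$ and $B$ are known. The learner sees $x_t$, chooses $u_t$, and then sees the cost function $c_t$ and pays $c_t(z_t)$, where $z_t=(x_t,u_t)$. Each $c_t$ is $\alpha_0$-strongly convex, and its subgradients at $z$ have norm at most $L_0\max\{1,\|z\|\}$. These conditions imply $L_0\ge\alpha_0$.

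Fix $\kappa\ge\max\{1,\|B\|\}$ and $\rho\in[1/2,1)$. The comparators are the controllers $u_t=-Kx_t$ with $K$ in the set
$$\mathcal K=\{K:\ \|K\|\le\kappa,\ \ \|(A-BK)^k\|\le\kappa\rho^k\text{ for all }k\ge0\},$$
which we assume is nonempty. We write $z^K=(x^K,u^K)$ for the trajectory of $K$. Throughout, $T\ge2$, and $C$ denotes a quantity bounded by a polynomial in $\kappa$ and $(1-\rho)^{-1}$. It does not depend on $T$, $d_x$ or $d_u$, and it may change from line to line.

**Formulation in the framework.** Fix $K_0\in\mathcal K$ and play $u_t=-K_0x_t+v_t$. Then $z=z^{K_0}+Gv$, where
$$G_0=\begin{pmatrix}0\\I\end{pmatrix},\qquad G_k=\begin{pmatrix}I\\-K_0\end{pmatrix}(A-BK_0)^{k-1}B\quad(k\ge1).$$
This kernel is $(4\kappa^3,\rho)$-geometric. The trajectory of $K$ is produced by the inputs
$$v_t^K=(K_0-K)x_t^K=\sum_{k\ge0}(K_0-K)(A-BK)^kw_{t-1-k},\tag{1}$$
which the learner can compute in round $t$. They lie in the ball $\mathcal V$ of radius $2\kappa^2/(1-\rho)$ about the origin.

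Let $f_t(h)=c_t(z_t^{K_0}+h)$. Inputs in $\mathcal V$ keep $\|z_t\|\le C$, so A2 holds with $L=CL_0$. Since $v_t=u_t+K_0x_t$, any two trajectories satisfy $\|v_t-v_t'\|\le2\kappa\|z_t-z_t'\|$. Hence A3 holds with $\alpha=\alpha_0/(4\kappa^2)$.

**Theorem 4.1.** *There is an algorithm whose regret against $\mathcal K$, for all costs and disturbances, is at most*
$$C\,\frac{L_0^2}{\alpha_0}\big(d_x\log T+d_xd_u\log(2d_u)\big).$$
*Conversely, for all $d_x\ge2$, $d_u\ge1$, $\kappa$ and $\rho$, there is a system with the fixed cost $\|x\|^2+\|u\|^2$ on which every algorithm has worst-case expected regret at least $\frac1{64}(d_x-1)\log T$ for all large $T$.*

Running Algorithm 2 on a $1/T$-net of $\mathcal K$ already gives $C(L_0^2/\alpha_0)\,d_xd_u\log T$, which settles the dependence on $T$. To remove $d_u$ from the leading term, we use the fact that the problem is nearly linear on a small cell of $\mathcal K$.

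### 4.2 Disturbance-Action Controllers

**Background.** A disturbance-action controller plays $u_t=-K_0x_t+v_t$ with
$$v_t=\sum_{k\ge0}M^{[k]}w_{t-1-k},\qquad\|M^{[k]}\|\le2\kappa^2\rho^k .$$
This class is convex, and by (1) it reproduces every trajectory of $\mathcal K$. Its inputs lie in $\mathcal V$, so the formulation above applies unchanged.

**Theorem 4.2.** *There is an algorithm with regret at most $C(L_0^2/\alpha_0)\,d_x\log^2T$ against disturbance-action controllers. Apart from matrix arithmetic, each round requires one convex projection in dimension $O(d_xd_u\log T/(1-\rho))$.*

*Conversely, for the system and cost of Theorem 4.1 with $K_0=0$, every algorithm has worst-case expected regret at least $\frac{(d_x-1)\log^2T}{1024\log(1/\rho)}$ for all large $T$.*

**Comparison with prior work.** The three earlier logarithmic bounds all compete with disturbance-based controllers that use order $\log T$ lags. Our lower bound uses only that many lags, so no regret bound for such a class can give the optimal rate against $\mathcal K$. The efficient bound in Theorem 4.2 itself improves on $O(\log^3T)$, allows changing costs, and has no dependence on $d_u$.

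## 5 Conclusion

We determined the minimax regret of online linear control with strongly convex costs. For large $T$ it is of order $d_x\log T$ against state feedback and $d_x\log^2T$ against disturbance-action controllers. For general experts, memory multiplies the optimal regret by the square of the memory capacity.

Several questions remain. Our $O(\log T)$ algorithms enumerate a net of size $T^{O(d_xd_u)}$, and we make no efficiency claim for the fixed-point steps. Whether $O(\log T)$ regret is possible in time polynomial in the dimension is open. We have not optimized the polynomial $C$, and we do not know whether the additive term in Theorem 4.1 is necessary.

## Organization of the Appendix

- Appendix A proves Lemma 2.3 and a bound on the future effect of past inputs.
- Appendix B proves Theorems 3.1 and 3.3.
- Appendix C proves Theorem 3.2.
- Appendices D and E prove the upper and lower bounds of Section 4.

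## A Framework

*Proof of Lemma 2.3.* The linear map $\beta\mapsto L\langle g,G\beta\rangle$ is a subgradient of $F$ at $v$, so A3 gives the regret bound. For the diameter, take two input sequences that differ only in round $T$, by a vector $\Delta$. Strong monotonicity of subgradients gives $\alpha\|\Delta\|^2\le2L\|G_0\Delta\|\le2La_0\|\Delta\|$. ∎

We use three classical results.

- The one-sided maximal inequality (Hardy and Littlewood, 1930) states that $\sum_r(\delta_r^*)^2\le4\|\delta\|^2$.
- The dual Hardy inequality (Hardy et al., 1952) states that $\sum_{n\ge0}(\sum_{k\ge n}a_k)^2\le4\sum_{k\ge0}(k+1)^2a_k^2$ for nonnegative $a_k$.
- Kakutani's theorem states that a correspondence from a nonempty compact convex Euclidean set to itself has a fixed point if it has a closed graph and nonempty convex values.

**Lemma A.1.** *Let $b_n=na_n+\sum_{k\ge n}a_k$. Then $\sum_{n\ge0}b_n^2\le9H^2$. If $\delta$ vanishes after round $t$, then*
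$$\|(G\delta)_r\|\le b_{r-t}\,\delta_r^*\quad(r\ge t),\qquad\sum_{r\ge t}\|(G\delta)_r\|\le6H\|\delta\| .$$

*Proof.* The first claim follows from the triangle inequality in $\ell^2$ and the dual Hardy inequality.

Let $n=r-t$. Only lags $k\ge n$ contribute to $(G\delta)_r$, so
$$\|(G\delta)_r\|\le\sum_{k\ge0}a_{\max\{k,n\}}\|\delta_{r-k}\| .$$
The coefficients are nonincreasing and sum to $b_n$. They are therefore $b_n$ times a mixture of uniform distributions on initial intervals, which bounds the sum by $b_n\delta_r^*$.

The last claim follows from Cauchy–Schwarz and the maximal inequality. ∎

## B Regret Analysis: Upper Bounds

We first prove two properties of $\psi$.

**Lemma B.1.** *If $\delta$ vanishes after round $t$ and $\lambda\|\delta\|\le1/10$, then $e^{\psi(\delta,\cdot)}$ is concave on the set of round-$t$ forecasts.*

*Proof.* Fix a forecast $\hat g$ and a direction $e$ that vanishes before round $t$. Let $Q=\lambda^2\sum_r(\delta_r^*)^2\|e_r\|^2$. The second derivative of $\psi$ along $e$ is $\psi''=-2Q$. By Lemma A.1, Cauchy–Schwarz and the maximal inequality, the first derivative satisfies
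$$|\psi'|\le\eta\sum_{r\ge t}b_{r-t}\delta_r^*\|e_r\|+2\lambda^2\sum_r(\delta_r^*)^2\|e_r\|\le(1+4\lambda\|\delta\|)\sqrt Q\le\sqrt{2Q}.$$
Hence $(e^\psi)''=e^\psi(\psi''+(\psi')^2)\le0$. ∎

**Lemma B.2.** *Suppose $\delta$ vanishes from round $t$ on. Let $\delta'$ be obtained by setting its $t$-th entry to $\Delta$, where $\lambda\|\Delta\|\le1/20$. For a forecast $\hat g$, let $y=\sum_{r\ge t}G_{r-t}^\top\hat g_r$. Then*
$$e^{\psi(\delta',\hat g)}\le e^{\psi(\delta,\hat g)}\big(1+\eta\langle y,\Delta\rangle\big).$$

*Proof.* Let $\omega=\eta\langle y,\Delta\rangle$. Since $\|y\|\le b_0\le3H$, we have $|\omega|\le\lambda\|\Delta\|\le1/20$. The maximal function of $\delta'$ dominates that of $\delta$. Therefore
$$\psi(\delta',\hat g)-\psi(\delta,\hat g)\le\omega-\lambda^2\|\Delta\|^2\le\omega-\omega^2\le\log(1+\omega).\qquad∎$$

*Proof of Theorem 3.1.* By Lemma 2.3 and $a_0\le H$, we have $\lambda\operatorname{diam}\mathcal V\le6/1530<1/20$. At the start of each round $\lambda\|\delta^i\|<1/20$. Hence $\lambda\|\delta^i[v]\|\le1/10$ for all $v\in\mathcal V$.

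*Existence of the fixed point.* The objective in step 1 is jointly continuous in $v_t$ and the forecast. By Lemma B.1 it is concave in the forecast. Its set of maximizers is thus nonempty and convex, and has a closed graph as a function of $v_t$. The weighted average in step 1 is continuous in $\hat g$ and lies in $\mathcal V$. Kakutani's theorem gives the required pair.

*The invariant.* We claim that at the start of each round,
$$\sum_ip^ie^{\psi(\delta^i,g')}\le1\quad\text{for every forecast }g'.\tag{2}$$
This holds initially because $\psi(0,\cdot)=0$. Suppose it holds in round $t$. By the choice of $\hat g$ and Lemma B.2, every forecast $g'$ satisfies
$$\sum_ip^ie^{\psi(\delta^i[v_t],g')}\le\sum_ip^ie^{\psi(\delta^i[v_t],\hat g)}\le\sum_ip^ie^{\psi(\delta^i,\hat g)}\big(1+\eta\langle y,v_t-v_t^i\rangle\big)\le1 .$$
In the last step the linear terms cancel by the choice of $v_t$.

Observing $g_t$ only shrinks the set of forecasts. For step 3, Lemma A.1 and the maximal inequality give $\chi\le\psi(\delta^i,g')$ for every remaining forecast $g'$. So a reset cannot increase the sum. Thus (2) persists, and after round $T$ it holds for the realized sequence $g$.

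*The regret.* The resets split $v-v^i$ into pieces with disjoint supports. A piece $\delta$ that is reset has $1\le20\lambda\|\delta\|$. By Lemma A.1, its exponent satisfies
$$\chi\ge\eta\langle g,G\delta\rangle-4\lambda\|\delta\|-5\lambda^2\|\delta\|^2\ge\eta\langle g,G\delta\rangle-85\lambda^2\|\delta\|^2 .$$
The final piece satisfies $\psi(\delta,g)\ge\eta\langle g,G\delta\rangle-5\lambda^2\|\delta\|^2$. Keep only the $i$-th term of (2), take logarithms, and add the bounds for all pieces. This gives
$$\langle g,G(v-v^i)\rangle\le\frac{\log(1/\pi_i)}\eta+765\,\eta H^2\|v-v^i\|^2 .$$
Since $765\,\eta LH^2=\alpha/2$, Lemma 2.3 completes the proof. ∎

For geometric memory we analyze the weight update in a form that we reuse in Appendix D.

**Lemma B.3.** *Let $G$ be $(a,\rho)$-geometric and $\gamma=1-\sqrt\rho$. Suppose $\|g_t\|\le1$, $\|\beta_t\|\le D$ and $0<\eta\le\gamma^2/(2aD)$. Let $p_1>0$ and*
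$$p_{t+1}=p_t+\eta\Big\langle g_t,\sum_{k<t}G_kp_{t-k}\beta_{t-k}\Big\rangle .$$
*Then every $p_t$ is positive, and*
$$\log\frac{p_{T+1}}{p_1}\ge\eta\langle g,G\beta\rangle-\frac{2\eta^2a^2}{\gamma^3}\|\beta\|^2 .$$

*Proof.* Let $\omega_t=p_{t+1}/p_t-1$. We show by induction that $|\omega_t|\le\gamma/2$. If this holds before round $t$, then $p_{t-k}/p_t\le(1-\gamma)^{-k}=\rho^{-k/2}$. Hence
$$|\omega_t|\le\eta a\sum_k\rho^{k/2}\|\beta_{t-k}\|\le\eta aD/\gamma\le\gamma/2 .$$
By Young's convolution inequality, the first of these bounds also gives $\|\omega\|\le\eta a\|\beta\|/\gamma$.

Telescoping gives $|p_{t-k}/p_t-1|\le\rho^{-k/2}\sum_{j=1}^k|\omega_{t-j}|$. Applying Cauchy–Schwarz in $t$ for each pair $(k,j)$,
$$\sum_t\big|\omega_t-\eta\langle g_t,(G\beta)_t\rangle\big|\le\eta a\sum_kk\rho^{k/2}\|\omega\|\|\beta\|\le\frac{\eta^2a^2}{\gamma^3}\|\beta\|^2 .$$
The claim follows by summing $\log(1+\omega_t)\ge\omega_t-\omega_t^2$. ∎

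*Proof of Theorem 3.3.* Apply Lemma B.3 to $\beta=v-v^i$ with $D=2La/\alpha$. The step size meets its condition. By induction the weights are positive and sum to one, because $\sum_ip_s^i(v_s-v_s^i)=0$ in every round $s$. Thus $p_{T+1}^i\le1$, and
$$\langle g,G(v-v^i)\rangle\le\frac{\log(1/\pi_i)}\eta+\frac{\alpha}{2L}\|v-v^i\|^2 .$$
Now apply Lemma 2.3. ∎

## C Regret Analysis: Lower Bounds

*Proof of Theorem 3.2.* Take scalar inputs with $|v_t|\le La_0/(2\alpha)$. Let $G_0=\frac{a_0}{\sqrt2}(1,1)^\top$ and $G_k=\frac{a_k}{\sqrt2}(0,1)^\top$ for $k\ge1$.

Form $n$ consecutive blocks, each with $m-1$ quiet rounds followed by $m$ active rounds. Draw an independent uniform sign for each block. Let $\sigma_t$ equal that sign in the block's active rounds, and let $\sigma_t=0$ in all other rounds. Define
$$f_t(h)=\frac{\alpha}{a_0^2}h_1^2-\frac{\sqrt2L}4\sigma_th_2 .$$
At reachable points the squared gradient norm is at most $L^2/2+L^2/8$, so A2 holds. Moreover,
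$$F(v)=\sum_t\Big(\frac\alpha2v_t^2-y_tv_t\Big),\qquad y_t=\frac L4\sum_{r\ge t}a_{r-t}\sigma_r,$$
so A3 holds.

For each of the $2^n$ sign patterns, include the expert that plays $y_t/\alpha$ for that pattern. This is feasible because $\sum_ka_k\le2a_0$. The regret against the expert with the true pattern is $\frac\alpha2\sum_t(v_t-y_t/\alpha)^2$.

Suppose round $t$ comes $j$ rounds before the first active round of its block, where $0\le j<m$. Given the other signs, $v_t$ is independent of this block's sign. That sign enters $y_t$ with a coefficient of at least $\frac L4\sum_{k=j}^{m-1}a_k$. The expected regret is therefore at least
$$\frac{nL^2}{32\alpha}\sum_{j<m}\Big(\sum_{k=j}^{m-1}a_k\Big)^2=\frac{nL^2}{32\alpha}\sum_{k,l<m}(\min\{k,l\}+1)a_ka_l .$$
By monotonicity, the pairs whose larger index is $k$ contribute at least $(k+1)^2a_k^2$ to the last sum. Some sign pattern attains at least the expectation. ∎

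## D Online Linear Control: Upper Bounds

### D.1 A Newton Step without Truncation

For a positive definite matrix $\Sigma$, write $\|M\|_\Sigma^2=\operatorname{tr}(M\Sigma M^\top)$. Let $\mathcal M$ be a closed convex set of matrices containing zero. Given features $\phi_t$, vectors $g_t$ in the unit ball, a kernel $G$ and a step size $\mu$, define
$$\Sigma_t=I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad\nabla_t=\sum_kG_k^\top g_t\phi_{t-k}^\top .$$
Set $M_1=0$. Let $M_{t+1}$ be the $\|\cdot\|_{\Sigma_t}$-projection of $M_t-\mu\nabla_t\Sigma_t^{-1}$ onto $\mathcal M$. This is the Semi-ONS update with the full kernel and with one Gram matrix shared by all rows.

**Lemma D.1.** *Let $S_0=\sum_k\|G_k\|$ and $S_1=\sum_k(k+1)\|G_k\|$. For every $M\in\mathcal M$, the sequence $\beta_t=(M_t-M)\phi_t$ satisfies*
$$\langle g,G\beta\rangle\le\frac{\|M\|_F^2+\|\beta\|^2}{2\mu}+\mu S_0S_1\log\det\Sigma_T .$$

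*Proof.* Let $\nu_t=(\phi_t^\top\Sigma_t^{-1}\phi_t)^{1/2}$. Since $\nu_t^2=1-\det\Sigma_{t-1}/\det\Sigma_t$, we have $\|\nu\|^2\le\log\det\Sigma_T$. The matrices $\Sigma_t$ increase, so
$$n_t:=\|\nabla_t\|_{\Sigma_t^{-1}}\le\sum_k\|G_k\|\nu_{t-k},\qquad\|n\|\le S_0\|\nu\| .$$
Projections are nonexpansive, which gives
$$\|M_{t+1}-M\|_{\Sigma_t}^2\le\|M_t-M\|_{\Sigma_{t-1}}^2+\|\beta_t\|^2-2\mu\langle\nabla_t,M_t-M\rangle+\mu^2n_t^2 .$$
Summing over $t$,
$$\sum_t\langle\nabla_t,M_t-M\rangle\le\frac{\|M\|_F^2+\|\beta\|^2}{2\mu}+\frac\mu2S_0^2\|\nu\|^2 .$$

Nonexpansiveness also gives $\|M_{s+1}-M_s\|_{\Sigma_s}\le\mu n_s$. Hence $\|(M_{s+1}-M_s)\phi_r\|\le\mu n_s\nu_r$ for $r\le s$. It follows that
$$\begin{aligned}
\langle g,G\beta\rangle-\sum_t\langle\nabla_t,M_t-M\rangle&=\sum_t\sum_{k<t}\langle g_t,G_k(M_{t-k}-M_t)\phi_{t-k}\rangle\\
&\le\mu\sum_k\|G_k\|\sum_{j=1}^k\sum_tn_{t-j}\nu_{t-k}\\
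&\le\mu(S_1-S_0)S_0\|\nu\|^2 .
\end{aligned}$$
Adding the two bounds proves the lemma. ∎

*Proof of the upper bound in Theorem 4.2.* Let $m=\lceil\log T/(1-\rho)\rceil$. Deleting the blocks $M^{[k]}$ with $k\ge m$ changes each comparator input by at most $C/T$. It therefore changes the comparator's total cost by at most $CL$.

Let $\phi_t=(w_{t-1},\dots,w_{t-m})$, and let $\mathcal M$ be the set of admissible matrices $(M^{[0]},\dots,M^{[m-1]})$. Play $v_t=M_t\phi_t$ with $\mu=L/\alpha$. We have
$$\|M\|_F^2\le Cd_x,\qquad S_0S_1\le C,\qquad\log\det\Sigma_T\le d_xm\log(1+T).$$
When we combine Lemmas D.1 and 2.3, the terms in $\|\beta\|^2$ cancel. The remaining terms sum to at most $C(L_0^2/\alpha_0)d_x\log^2T$. ∎

### D.2 State Feedback

*Proof of the upper bound in Theorem 4.1.*

**Step 1: nets.** For $K,J\in\mathcal K$, telescoping gives
$$\|(A-BK)^k-(A-BJ)^k\|\le k\kappa^3\rho^{k-1}\|K-J\| .\tag{3}$$
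Let $\mathcal N_0,\mathcal N_1\subset\mathcal K$ be operator-norm nets of radii $1/d_u$ and $1/T$. By the volume bound, we can choose them with
$$\log|\mathcal N_0|\le d_xd_u\log(3\kappa d_u),\qquad\log|\mathcal N_1|\le d_xd_u\log(3\kappa T).$$
By (1) and (3), replacing a controller by its nearest point in $\mathcal N_1$ changes its total cost by at most $CL$. So it suffices to compete with $\mathcal N_1$. Theorem 3.3 now gives the $d_xd_u\log T$ bound stated after Theorem 4.1. The remaining steps prove the sharper bound.

**Step 2: a change of variables.** Along the learner's own trajectory, let $\delta_t^K=u_t+Kx_t$. Since $u_t^K+Kx_t^K=0$, we have $\|\delta^K\|\le2\kappa\|z-z^K\|$. Strong convexity of the costs then gives
$$R_T(K)\le L\langle g,G(v-v^K)\rangle-\tfrac\alpha2\|\delta^K\|^2 .\tag{4}$$

The difference $\xi=x-x^K$ obeys $\xi_{t+1}=(A-BK)\xi_t+B\delta_t^K$, and $v_t-v_t^K=\delta_t^K+(K_0-K)\xi_t$. Therefore $v-v^K=P^K\delta^K$, where $P^K$ is the kernel
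$$P_0^K=I,\qquad P_k^K=(K_0-K)(A-BK)^{k-1}B\quad(k\ge1).$$
This kernel is $(C,\rho)$-geometric. By (3),
$$\sum_k\|P_k^K-P_k^J\|\le C\|K-J\| .\tag{5}$$

**Step 3: choosing the inputs.** Let $y_t=\sum_{r\ge t}G_{r-t}^\top g_r$, so that $\langle g,G\beta\rangle=\langle y,\beta\rangle$. We have $\|y_t\|\le b:=4\kappa^3/(1-\rho)$. In each round the learner will also choose a vector $\hat y_t$ with $\|\hat y_t\|\le b$. Define
$$\Lambda(\beta)=\langle y-\hat y,\beta\rangle=\langle\tilde g,\tilde G\beta\rangle,$$
where
$$\tilde g_t=\frac1{\sqrt2}\begin{pmatrix}g_t\\-\hat y_t/b\end{pmatrix},\qquad\tilde G_k=\sqrt2\begin{pmatrix}G_k\\ \mathbf 1\{k=0\}\,bI\end{pmatrix}.$$
The vector $\tilde g_t$ lies in the unit ball and is known after round $t$. The kernel $\tilde G$ is $(C,\rho)$-geometric.

Consider a finite family of *tests* $\beta^i$ with a prior $\pi$. We require that, given the past, $\beta_t^i$ is a known continuous function of $v_t\in\mathcal V$ with norm at most $C$. For each test, maintain the weights $p_t^i$ of Lemma B.3, using $(\tilde g,\tilde G)$, the initial weight $\pi_i$, and a step size $\eta\le1/C$. Choose $(v_t,\hat y_t)$ so that
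$$v_t\in\operatorname*{arg\,min}_{v\in\mathcal V}\langle\hat y_t,v\rangle,\qquad\hat y_t\in\operatorname*{arg\,max}_{\|y'\|\le b}\Big\langle y',\sum_ip_t^i\beta_t^i\Big\rangle .$$
Such a pair exists by Kakutani's theorem.

The second condition gives
$$\sum_ip_{T+1}^i=1+\eta\sum_t\Big\langle y_t-\hat y_t,\sum_ip_t^i\beta_t^i\Big\rangle\le1 .$$
All weights are positive, so Lemma B.3 yields, for every test,
$$\Lambda(\beta^i)\le\frac{\log(1/\pi_i)}\eta+C\eta\|\beta^i\|^2 .\tag{6}$$
The first condition gives $\langle\hat y,v-v^K\rangle\le0$. Hence
$$\langle g,G(v-v^K)\rangle\le\Lambda(P^K\delta^K).\tag{7}$$

**Step 4: one Newton learner per cell.** Let $\varepsilon=\alpha/(4L)\le1$. For each $J\in\mathcal N_0$, run the update of Appendix D.1 with $\mathcal M=\{M:\|M\|\le\kappa\}$, $\phi_t=x_t$ and $\mu=1/(2\varepsilon)$. Call its iterates $M_t^J$, and let $e_t^J=u_t+M_t^Jx_t$. Then $\|e_t^J\|\le C$.

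We give this learner the vectors and kernel that represent the linear functional
$$\beta\mapsto-\Lambda(P^J\beta)+2\varepsilon\langle e^J,\beta\rangle .$$
Stacking as in Step 3 writes this functional as $\langle g',G'\beta\rangle$. Here $g_t'$ lies in the unit ball and is known after round $t$. The kernel $G'$ is fixed and satisfies $\sum_k(k+1)\|G_k'\|\le C$.

Apply Lemma D.1 with $M=K$, so that $\beta=e^J-\delta^K$. We have $\|K\|_F^2\le\kappa^2d_x$ and $\log\det\Sigma_T\le Cd_x\log T$. Using the identity $2\langle e,e-\delta\rangle-\|e-\delta\|^2=\|e\|^2-\|\delta\|^2$, we obtain
$$\Lambda\big(P^J(\delta^K-e^J)\big)\le\varepsilon\|\delta^K\|^2-\varepsilon\|e^J\|^2+\frac C\varepsilon d_x\log T .\tag{8}$$

**Step 5: the tests.** We use two families.

- For $J\in\mathcal N_0$, use the test $P^Je^J$ with prior $1/(2|\mathcal N_0|)$.
- For $K\in\mathcal N_1$ with nearest point $J\in\mathcal N_0$, use the test $d_u(P^K-P^J)\delta^K$ with prior $1/(2|\mathcal N_1|)$.

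Both $x_t$ and $M_t^J$ are known before $v_t$ is chosen, so each test is a known affine function of $v_t$. By (5), all entries have norm at most $C$. By Young's inequality, the two kinds of test have sequence norms at most $C\|e^J\|$ and $C\|\delta^K\|$.

Take $\eta=\varepsilon/C$ with $C$ large enough. Applying (6), and dividing by $d_u$ for the second family, we get
$$\Lambda(P^Je^J)\le\varepsilon\|e^J\|^2+\frac C\varepsilon d_xd_u\log(2d_u),$$
$$\Lambda\big((P^K-P^J)\delta^K\big)\le\varepsilon\|\delta^K\|^2+\frac C\varepsilon d_x\log T .$$
Adding these two inequalities to (8) gives
$$\Lambda(P^K\delta^K)\le2\varepsilon\|\delta^K\|^2+\frac C\varepsilon\big(d_x\log T+d_xd_u\log(2d_u)\big).$$
Substitute this into (7) and (4). The terms in $\|\delta^K\|^2$ cancel because $2\varepsilon L=\alpha/2$. Finally, $L/\varepsilon\le CL_0^2/\alpha_0$. ∎

## E Online Linear Control: Lower Bounds

We embed many independent mean-estimation problems in one system, following the lower bounds for online regression of Vovk (2001) and Gaillard et al. (2019).

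We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $r\le1/\sqrt2$, and let $\theta$ have density $r^{-1}\cos^2(\pi\theta/(2r))$ on $[-r,r]$. Given $i$ independent signs with mean $\theta$, every estimator of $\theta$ has mean squared error at least $1/(2i+\pi^2/r^2)$.

*Proof of the lower bounds in Theorems 4.1 and 4.2.* Let $d=d_x-1$ and write $x=(\xi,s)\in\mathbb R\times\mathbb R^d$. Take $A=0$, $K_0=0$ and $Bu=(u^{(1)},0)$, where $u^{(1)}$ is the first coordinate of $u$. Set $r=T^{-1/4}$. For Theorem 4.1 let $m=1$, and for Theorem 4.2 let $m=\lfloor\log T/(8\log(1/\rho))\rfloor$.

*The disturbances.* Draw $\theta_{k,j}$ independently from the density above, for $0\le k<m$ and $j\in[d]$. Let $n=\lfloor(T-2)/(dm)\rfloor$. Place $nd$ consecutive blocks of length $m$ inside rounds $2,\dots,T-1$, with $n$ blocks of each type $j\in[d]$.

In the first round of a block of type $j$, let $s_t$ be half the $j$-th basis vector. In all other rounds let $s_t=0$. At offset $k$ within a block of type $j$, let $\sigma_t$ be a fresh random sign with mean $\theta_{k,j}$. Outside the blocks let $\sigma_t=0$. The disturbance is $w_t=(-\sigma_t/2,\,s_{t+1})$, which has norm at most one.

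*The comparator.* For $t<T$, the part of the total cost that depends on $u_t$ is
$$\|u_t\|^2+(u_t^{(1)}-\sigma_t/2)^2 .$$
Given $\theta$, its expectation at offset $k$ in a block of type $j$ is minimized by $u_t^{(1)}=\theta_{k,j}/4$, with all other coordinates zero. Any other input has excess expected cost at least $(4u_t^{(1)}-\theta_{k,j})^2/8$. Outside the blocks, $u_t=0$ is optimal.

For $k<m$, let $M^{[k]}$ have first row $(0,\theta_{k,1}/2,\dots,\theta_{k,d}/2)$ and all other rows zero. For $k\ge m$, let $M^{[k]}=0$. This controller plays the optimal input in every round, and $\|M^{[k]}\|\le r\sqrt d/2$. It is admissible for large $T$ in both cases:

- In Theorem 4.2, we have $\rho^k\ge T^{-1/8}\ge r\sqrt d/2$ for all $k<m$.
- In Theorem 4.1, it coincides with the state feedback $K=-M^{[0]}$. The matrix $A-BK$ squares to zero and has norm at most $\rho$, so $K\in\mathcal K$.

*The regret.* Before the $(i+1)$-st occurrence of the pair $(k,j)$, the learner has seen $i$ signs with mean $\theta_{k,j}$. All other signs are independent of $\theta_{k,j}$. By the van Trees inequality, the expected regret is at least
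$$\frac{dm}8\sum_{i=0}^{n-1}\frac1{2i+\pi^2\sqrt T}\ge\frac{dm}{16}\log\Big(1+\frac{2n}{\pi^2\sqrt T}\Big)\ge\frac{dm}{64}\log T$$
for all large $T$. Some realization of the disturbances attains at least this expectation.

Taking $m=1$ proves the lower bound in Theorem 4.1. In Theorem 4.2 we have $m\ge\log T/(16\log(1/\rho))$ for large $T$, which gives the stated bound. ∎
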